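# GENERALIZED VARYING COEFFICIENT MODELS: SELECTING TYPICAL SPARSE MODELS WITHOUT THE LINK

Claude

*Autonomous unpublished manuscript*

*Abstract:* Replacing the inverse link by a straight line reduces a generalized varying coefficient model to least squares, but it can make irrelevant covariates look relevant. We show that sparsity typically prevents this, without Gaussian, elliptical or independent covariates. Let $k$ coefficient functions of size $O(k^{-1/2})$ be attached, with random signs, to randomly chosen covariates among $d$ bounded standardized ones. Suppose that the link is smooth, that the covariance matrix is well conditioned, and that the covariance matrix of the squared covariates has bounded eigenvalues. The last condition is automatic for binary covariates. Then the least squares coefficients are proportional to the true ones, with maximal error of order $k^{-1}+d^{-1/2}$ up to a factor $k^{o(1)}$, and this order is sharp. Without the condition on squares, we characterize the designs that give few false positives for effects of equal size. Under growth and signal strength conditions, we prove selection consistency for linearized P-splines with the nonnegative garrote, and for a variant that allows more covariates than subjects.

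*Key words and phrases:* Generalized varying coefficient models, link violation, longitudinal data, nonnegative garrote, P-splines, variable selection.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993)) let the effect of each covariate change with an index such as time. For binary responses or counts they take the form

$$\mathrm E(Y(t)\mid\mathbf X(t))=\mu(\eta(t)),\qquad \eta(t)=\beta_0(t)+\mathbf X(t)'\boldsymbol\beta(t),\qquad t\in[0,1].\tag{1.1}$$

Here $\mu$ is the inverse link, $\boldsymbol\beta=(\beta_1,\ldots,\beta_d)'$, and $\mathbf X(t)=(X^{(1)}(t),\ldots,X^{(d)}(t))'$ is centered with covariance matrix $\Sigma(t)$. We observe $(t_{ij},Y_{ij},\mathbf X_{ij})$ at visits $j=1,\ldots,N_i$ of subjects $i=1,\ldots,n$, and want to find the nonzero functions $\beta_p$.

Verhasselt (2014) proposed to replace $\mu$ by its tangent at zero, fit P-splines (Eilers and Marx (1996)) by least squares, and select variables with the nonnegative garrote (Breiman (1995)). Up to a constant factor, this fit targets the *linearized coefficients*

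$$\mathbf b(t)=\Sigma(t)^{-1}\mathrm E\{\mathbf X(t)\mu(\eta(t))\}.\tag{1.2}$$

The method thus rests on $\mathbf b$ and $\boldsymbol\beta$ having the same zeros, at least approximately.

An example shows the difficulty. Let $X^{(1)},X^{(2)}$ be independent random signs and $X^{(3)}=X^{(1)}X^{(2)}$. The Poisson mean $\exp(\beta_1X^{(1)}+\beta_2X^{(2)})$ is exactly an affine function of the three covariates, and $b_3=\sinh\beta_1\sinh\beta_2$ although $\beta_3=0$. The consistency theorems of Verhasselt (2014) leave out the remainder of the linear approximation, so they need further conditions.

Such conditions have usually restricted the whole law of $\mathbf X$. Brillinger (1982) showed that $\mathbf b$ is proportional to $\boldsymbol\beta$ for Gaussian covariates. Li and Duan (1989) assumed that $\mathrm E(\mathbf X\mid\mathbf X'\boldsymbol\beta)$ is linear, which holds for all $\boldsymbol\beta$ only for elliptical laws (Eaton (1986)). Sparse versions are known for Gaussian designs (Plan and Vershynin (2016), Neykov, Liu, and Cai (2016)) and elliptical designs (Goldstein, Minsker, and Wei (2018)). Approximate versions hold when the covariates, possibly after whitening, are independent (Ai et al. (2014), Erdogdu, Bayati, and Dicker (2019)). Penalized likelihood avoids these restrictions but uses the correct link; see Li, Ke, and Zhang (2015).

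Closest to our work are Hall and Li (1993), Leeb (2013), and Steinberger and Leeb (2018). They proved approximate linearity for most directions on the sphere, under density and moment conditions. These results cover neither discrete covariates nor sparse directions, which form a null set of the sphere.

We prove that linearization works for most *sparse* models with many small effects. The covariates need only be bounded and standardized and satisfy eigenvalue conditions, and the linear predictor need not be small. For binary covariates nothing is assumed about dependence beyond pairwise correlations. "Most" refers to the positions and signs of the effects, as in the generic sparse model of Candès and Plan (2009). The nonlinear part of the mean need not be nearly orthogonal to the covariates, and it may even lie in their span. What we show is that it is spread over so many covariates that none receives a share comparable to a true effect.

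Section 2 treats the linearized coefficients. Section 3 gives the consistency of the P-spline estimator and of two selection procedures. Section 4 contains applications and counterexamples. All proofs are in the Appendix.

## 2. Linearized Coefficients

Fix a baseline $\beta_0$ and functions $a_1,\ldots,a_k$. A *placement* consists of an injection $\pi:\{1,\ldots,k\}\to\{1,\ldots,d\}$ and signs $\epsilon_1,\ldots,\epsilon_k$. It defines the model

$$\beta_{\pi(l)}(t)=\epsilon_la_l(t),\qquad \beta_p\equiv0\ \text{ for }p\notin S=\{\pi(1),\ldots,\pi(k)\}.$$

The placement is uniformly distributed and independent of the covariates, and $\mathrm E_*$ denotes the average over placements.

**Assumption 1.** *For a constant $M\ge1$ and all $t$:*

1. *Each $X^{(p)}(t)$ has mean zero and variance one, and $|X^{(p)}(t)|\le M$.*
2. *The eigenvalues of $\Sigma(t)$ lie in $[1/M,M]$.*
3. *The covariance matrix of $(X^{(1)}(t)^2,\ldots,X^{(d)}(t)^2)$ has eigenvalues at most $M$.*
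4. *$2\le k\le d/2$, $|\beta_0(t)|\le M$, and $|a_l(t)|\le M/\sqrt k$.*
5. *The function $\mu$ is fixed and $\mu'>0$. Either each derivative of $\mu$ is bounded, or $\mu=\exp$.*

The first case of Assumption 1.5 includes the logit and probit links, and there we put $L_x=1$. In the second case $L_x=\exp(C_0\sqrt{\log x})$, with $C_0$ depending only on $M$. A standardized binary variable satisfies $X^2-1=\mathrm E(X^3)X$. For binary covariates, Assumption 1.3 therefore follows from Assumptions 1.1 and 1.2, with $M^3$ in place of $M$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n,d,k$, the number of knots, or the design within our assumptions. The Euclidean norm is $|\cdot|$. With $\xi\sim\mathrm N(0,1)$ and $\sigma(t)^2=\sum_la_l(t)^2$, define

$$\zeta(t)=\mathrm E\,\mu(\beta_0(t)+\sigma(t)\xi),\qquad \tau(t)=\mathrm E\,\mu'(\beta_0(t)+\sigma(t)\xi).\tag{2.1}$$

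Note that $c\le\tau(t)\le C$. Let

$$\delta_{k,d}=L_k\Big(\frac{\log^2k}{k}+\sqrt{\frac{\log k}{d}}\Big).$$

**Theorem 1.** *Suppose Assumption 1 holds. Then, for every $t$,*

$$\mathrm E_*\max_{1\le p\le d}|b_p(t)-\tau(t)\beta_p(t)|^2\le C\delta_{k,d}^2.$$

For links with bounded derivatives, the error is $o(k^{-1/2})$ whenever $k\to\infty$ and $k\log k=o(d)$. It is then negligible against effects of size $k^{-1/2}$, simultaneously for all covariates.

The rate is attained, up to a factor $k^{o(1)}$, by the *saturated factorial design*. Its $d=2^v-1$ covariates are the nonempty products of $v$ independent random signs. It satisfies Assumptions 1.1–1.3 with $\Sigma=I$.

**Theorem 2.** *Take the saturated factorial design, $a_l\equiv k^{-1/2}$, $\mu$ as in Assumption 1.5, and a constant $\beta_0$ with $\mathrm E\mu''(\beta_0+\xi)\ne0$. There are $c>0$ and $k_0$, depending on $\mu$ and $\beta_0$, such that for $k_0\le k\le d$,*

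$$\mathrm E_*\max_p|b_p-\tau\beta_p|^2\ge c\,(k^{-2}+d^{-1}).$$

Thus both $k\to\infty$ and $k=o(d)$ are necessary for a root mean square error $o(k^{-1/2})$ over all designs.

We next drop Assumption 1.3. The remaining obstruction is described by one scalar, the length of the covariate vector. Fix $t$ and omit it from the notation. Let $\varrho=|\mathbf X|^2/d$, and define $\zeta_\varrho,\tau_\varrho$ by (2.1) with $\sigma\sqrt\varrho$ in place of $\sigma$, averaging over $\xi$ only. Put

$$\mathbf h=\Sigma^{-1}\mathrm E(\zeta_\varrho\mathbf X),\qquad \Gamma=\Sigma^{-1}\mathrm E(\tau_\varrho\mathbf X\mathbf X').$$

Neither depends on the placement. Let $\mathrm{FP}(\nu)$ be the number of $p\notin S$ with $|b_p|>\nu/\sqrt k$.

**Theorem 3.** *Suppose Assumption 1 holds, except possibly 1.3.*

1. *We have $\mathbf b=\mathbf h+\Gamma\boldsymbol\beta+\mathbf u+\tilde{\mathbf u}$, where $\mathrm E_*\max_pu_p^2\le C\delta_{k,d}^2$ and $\mathrm E_*|\tilde{\mathbf u}|^2\le CL_k^2/k$.*
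2. *Let $a_l=k^{-1/2}$ and $\sqrt k\,\delta_{k,d}\to0$. Then $\mathrm{FP}(\nu)=o_P(k)$ for every $\nu>0$ if and only if, for every $\nu>0$,*

$$\#\{p:|h_p|>\nu/\sqrt k\}=o(k)\quad\text{and}\quad\#\{(p,p'):p\ne p',\ |\Gamma_{pp'}|>\nu\}=o(d).\tag{2.2}$$

## 3. P-spline Estimator and Variable Selection

Let $B_1,\ldots,B_m$ be the B-splines of a fixed degree on $[0,1]$, with equidistant knots continued beyond the endpoints. Put $X^{(0)}\equiv1$. For $\boldsymbol\alpha=(\boldsymbol\alpha_0,\ldots,\boldsymbol\alpha_d)$ with $\boldsymbol\alpha_p\in\mathbb R^m$, write

$$f_{\boldsymbol\alpha}=\sum_{p=0}^d\sum_{r=1}^m\alpha_{pr}X^{(p)}B_r,\qquad \|\boldsymbol\alpha_p\|=\frac{|\boldsymbol\alpha_p|}{\sqrt m},\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{j=1}^{N_i}f_{ij}g_{ij}.$$

The linearized P-spline estimator is $\hat b_p=\sum_r\hat\alpha_{pr}B_r$, where $\hat{\boldsymbol\alpha}$ minimizes

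$$Q(\boldsymbol\alpha)=\frac12\|Y-f_{\boldsymbol\alpha}\|_n^2+\frac{\lambda}{2n}\sum_{p=0}^d|\mathbf D\boldsymbol\alpha_p|^2$$

and $\mathbf D$ is a difference matrix of fixed order. Up to an affine change of the response, this is the estimator of Verhasselt (2014) with common knots and smoothing parameter. It does not use $\mu$.

### 3.1. Consistency

**Assumption 2.**

1. *The covariate processes of the subjects are i.i.d. The times $t_{ij}$ are i.i.d., independent of these processes, with density in $[1/M,M]$. The $N_i$ are nonrandom and at most $M$. The design $\mathcal X=\{(t_{ij},\mathbf X_{ij})\}$ is independent of the placement.*
2. *Given $\mathcal X$ and the placement, subjects are independent and $e_{ij}=Y_{ij}-\mu(\eta_{ij})$ has mean zero. Under this conditional law, $Y_{ij}$ is Poisson if $\mu=\exp$, and $\mathrm E\exp(|e_{ij}|/M)\le2$ otherwise.*
3. *For an integer $s\ge1$, the first $s$ derivatives of $\beta_0$ and of each $\sqrt k\,a_l$ are bounded by $M$.*
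4. *The spline degree is at least $s-1$, the difference order is at least $s$, and $0\le\lambda\le n/m$.*

Dependence within a subject is otherwise unrestricted. Limits are taken as $n\to\infty$, and probabilities include the placement. By Markov's inequality, a conclusion that holds with probability tending to one also does so conditionally on the placement, for all but a vanishing fraction of placements. Let

$$\ell=\log(dm),\qquad a_{\min}=\min_l\|a_l\|_{L_2},\qquad \rho_n(K)=L_n\Big(\frac{\ell^2}{k}+\sqrt{\frac\ell K}\Big)+m^{-s}.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $dm\ell=o(n)$. Then $\hat{\boldsymbol\alpha}$ is unique with probability tending to one, and*

$$\|\hat b_0-\zeta\|_{L_2}+\max_{1\le p\le d}\|\hat b_p-\tau\beta_p\|_{L_2}=O_P(\rho_n(d)).$$

Thresholding the norms $\|\hat b_p\|_{L_2}$ therefore recovers $S$ if $\rho_n(d)=o(a_{\min})$.

### 3.2. Nonnegative garrote

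We leave the baseline unshrunk. The garrote factors $\hat c_1,\ldots,\hat c_d\ge0$ minimize

$$\frac12\Big\|Y-\hat b_0-\sum_{p=1}^dc_pX^{(p)}\hat b_p\Big\|_n^2+\gamma\sum_{p=1}^dc_p.\tag{3.1}$$

**Theorem 5.** *Suppose the assumptions of Theorem 4 hold, $k^2m\ell^2=o(d)$, $\ell^2\rho_n(d)^2=o(\gamma)$, and $\gamma=o(a_{\min}^2)$. Then $P(\{p:\hat c_p>0\}=S)\to1$.*

### 3.3. More covariates than subjects

For large $d$ we use the multi-stage relaxation of Zhang (2013), with one change. Draw a set $\mathcal K$ of $K$ covariates uniformly and independently of everything else, and never shrink them. Start with $T_0=\emptyset$. At stage $i$, let $\boldsymbol\alpha^{(i)}$ minimize

$$Q(\boldsymbol\alpha)+\gamma_1\sum_{p\notin\{0\}\cup\mathcal K\cup T_{i-1}}\|\boldsymbol\alpha_p\|,\tag{3.2}$$

and set $T_i=\{p\ge1:\|\boldsymbol\alpha^{(i)}_p\|>\gamma_2\}$. Each stage is a convex problem. The set $\mathcal K$ makes $S$ a sparse random subset of $S\cup\mathcal K$, so that the argument for Theorem 1 applies inside this smaller model.

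**Theorem 6.** *Suppose Assumptions 1 and 2 hold, $2k\le K\le d$, and $Km\log^4(dn)=o(n)$. If $\rho_n(K)=o(\gamma_1)$, $\gamma_1=o(\gamma_2)$, and $\gamma_2=o(a_{\min})$, then*

$$P(T_i=S\text{ for all }i\ge\log_2d)\to1.$$

The tuning parameters in Theorems 5 and 6 are deterministic. We do not treat their choice from the data.

## 4. Applications

### 4.1. Binary covariates

Consider a logistic or probit model with standardized binary covariates, such as genetic markers. Suppose that their success probabilities stay away from zero and one, and that Assumptions 1.2, 1.4 and 2 hold. Let $a_{\min}\ge c/\sqrt k$, $\log^4d=o(k)$, and $k\log^2d\le d$.

Take $K=\lfloor k\log^2d\rfloor$ and $m$ of order $(k\log d)^{1/(2s)}$. Then $\sqrt k\,\rho_n(K)\to0$, and Theorem 6 gives exact selection as soon as

$$k^{1+1/(2s)}\log^7(dn)=o(n).$$

For comparison, the responses take at most $2^{Mn}$ values, while there are $\binom dk$ supports. Every consistent method therefore needs $n\ge ck\log(d/k)$.

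### 4.2. Cases where linearization fails

In these examples $\beta_0=0$ and $a_l=k^{-1/2}$.

*Exceptional placements exist.* In the saturated factorial design, let $V$ be a multiplicative group formed by the constant and $k-1$ covariates, and let $\chi\notin V$ be another covariate. Put positive effects on the coset $\chi V$. Then $\eta=\sqrt k\,\chi1_E$, where $1_E=k^{-1}\sum_{\psi\in V}\psi$ is an indicator. For the log link, the relevant covariates have coefficient $\sinh(\sqrt k)/k$. The $k-1$ irrelevant covariates in $V$ have coefficient $(\cosh\sqrt k-1)/k$, and the ratio tends to one.

*Assumption 1.3 cannot be dropped from Theorem 1.* Let $X^{(1)},U_2,\ldots,U_d$ be independent random signs, and $X^{(p)}=(1+X^{(1)}/2)^{1/2}U_p$ for $p\ge2$. Then $\Sigma=I$. For the log link, $b_1\to(e^{3/4}-e^{1/4})/2$ as $k\to\infty$ whenever $1\notin S$.

*The link needs some smoothness.* Take $\mu(z)=1(z>0)$ in the saturated factorial design, with $k\ge3$ odd and $2^k=o(d)$. For most placements the relevant covariates are independent. Their product is an irrelevant covariate whose coefficient has the same absolute value as theirs. This follows from the Fourier expansion of the majority function (O'Donnell (2014, Section 5.3)).

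## Appendix

### A.1. The nonlinear remainder

Consider a measure space of total mass at most $M$, with $L_2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A finite family $(V_p)$ is *$M$-Bessel* if $\sum_p\langle V_p,f\rangle^2\le M\|f\|^2$ for all $f$. Equivalently, its Gram matrix has norm at most $M$. For $q\ge2$ and a function $F$ that depends on the placement, put

$$\mathcal N(F)=\sup\Big(\mathrm E_*\sum_j|\langle U_j,F\rangle|^q\Big)^{1/q},$$

where the supremum is over nonrandom $1$-Bessel families $(U_j)$. This is a seminorm, and

$$\mathcal N(F)\le(\mathrm E_*\|F\|^q)^{1/q},\qquad \mathcal N(gF)\le\|g\|_\infty\,\mathcal N(F)\quad\text{for nonrandom }g.\tag{A.1}$$

The second inequality holds because $(gU_j)$ is $\|g\|_\infty^2$-Bessel.

**Lemma 1.** *Let $X_1,\ldots,X_J$, $\beta_0$, and $\sqrt k\,a_1,\ldots,\sqrt k\,a_k$ be functions bounded by $M$, with $2\le k\le J/2$ and $(X_p)$ $M$-Bessel. Let the first four derivatives of $\mu$ be bounded by $L$. For a uniform placement in $\{1,\ldots,J\}$, put*

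$$Z=\sum_l\epsilon_la_lX_{\pi(l)},\qquad W_p=X_p^2-\varrho,\qquad R=\mu(\beta_0+Z)-\zeta_\varrho-\tau_\varrho Z.$$

*(a) If $\varrho=1$ and $(W_p)$ is $M$-Bessel, then*

$$\mathcal N(R)\le CL\big(\sqrt q\,J^{1/q-1/2}+q^2k^{2/q-1}\big).\tag{A.2}$$

*(b) If $\varrho=J^{-1}\sum_pX_p^2$, then $R=R_1+R_2$, where $R_1$ satisfies (A.2) and $\mathrm E_*\|R_2\|^2\le CL^2/k$.*

*(c) If instead $\mu=\exp$, then (a) and (b) hold with $L=L_k$ for $R-R_3$, where $\mathrm E_*R_3^2\le Ck^{-2}$ pointwise.*

*The constant $C$ depends only on $M$.*

**Proof.** For (a) and (b) we may take $L=1$. Put $x=\sqrt q\,J^{1/q-1/2}$ and $y=qk^{1/q-1/2}$, so that $y\ge\sqrt{q/k}$. We must show $\mathcal N(R)\le C(x+y^2)$. Let $\mathcal F_l$ be generated by the first $l$ positions and signs. Given $\mathcal F_{l-1}$, each value of $\pi(l)$ has probability at most $2/J$.

*Step 1: sums along the placement.* Let $(V_p)$ be $C$-Bessel and bounded by $C$. Let $F_l$ be $\mathcal F_{l-1}$-measurable with $|F_l|\le w/\sqrt k$. Take $H_l=V_{\pi(l)}F_l$ or $H_l=\epsilon_lV_{\pi(l)}F_l$. We claim that

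$$\mathcal N\Big(\sum_l\{H_l-\mathrm E_*(H_l\mid\mathcal F_{l-1})\}\Big)\le C\Big(xw+y\sqrt k\max_l\mathcal N(F_l)\Big).\tag{A.3}$$

By Pinelis (1994, Theorem 4.1), real martingale differences $D_l$ satisfy

$$\Big\|\sum_lD_l\Big\|_{L_q}\le C\sqrt q\,\Big\|\Big\{\sum_l\mathrm E(D_l^2\mid\mathcal F_{l-1})\Big\}^{1/2}\Big\|_{L_q}+Cq\Big(\sum_l\mathrm E|D_l|^q\Big)^{1/q},$$

with an absolute constant $C$. Apply this to the conditionally centered variables $\langle U_j,H_l\rangle$, and take the $q$-norm over $j$. The sum of the conditional variances is at most

$$v_j^2=\frac2J\sum_l\sum_p\langle U_j,V_pF_l\rangle^2.$$

The Bessel property of $(V_p)$ and $\|U_j\|\le1$ give $v_j^2\le Cw^2/J$. The Bessel property of $(U_j)$ gives $\sum_jv_j^2\le Cw^2$. Hence $(\sum_jv_j^q)^{1/q}\le CwJ^{1/q-1/2}$. For the last term, (A.1) gives

$$\sum_{j,l}\mathrm E_*|\langle U_j,H_l\rangle|^q\le\frac2J\sum_{l,p}\mathcal N(V_pF_l)^q\le2kC^q\max_l\mathcal N(F_l)^q.$$

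Centering increases the $q$th root by a factor of at most two. This proves (A.3).

*Step 2: square sums.* Call $\sum_lW_{\pi(l)}F_l$ a *square sum* if $F_l$ is $\mathcal F_{l-1}$-measurable and $|F_l|\le C/k$. The conditional mean of $W_{\pi(l)}$ is the average of the unused $W_p$.

In case (a) this average has norm at most $CJ^{-1/2}$. By (A.3), a square sum has seminorm at most $C(x+y/\sqrt k)$.

In case (b) we have $\sum_pW_p=0$, so the average equals $-\sum_{i<l}W_{\pi(i)}/(J-l+1)$. At each point, its $L_q$ norm over placements is at most $C\sqrt{qk}/J\le C\sqrt{q/k}$, by the inequality of Hoeffding (1963) for sampling without replacement. The martingale part has the same pointwise bound by Azuma's inequality. By Minkowski's inequality, a square sum $F$ satisfies $(\mathrm E_*\|F\|^q)^{1/q}\le C\sqrt{q/k}$.

In both cases a square sum has seminorm at most $C(x+y)$.

*Step 3: the slope.* We use Lindeberg's replacement scheme. Let $Z_l$ be the sum of the first $l$ terms of $Z$, and define

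$$\mu_l(z)=\mathrm E_\xi\,\mu\Big(\beta_0+z+\xi\Big\{\varrho\sum_{i>l}a_i^2\Big\}^{1/2}\Big),\qquad \Theta_l=\mu_l'(Z_l)-\tau_\varrho.$$

Then $\mu_{l-1}(z)=\mathrm E_\xi\,\mu_l(z+\sqrt\varrho\,a_l\xi)$, $\mu_0(0)=\zeta_\varrho$, $\Theta_0=0$, and $|\Theta_l|\le2$. Taylor expansion at $Z_{l-1}$ gives, uniformly,

$$\Theta_l-\Theta_{l-1}=\epsilon_la_lX_{\pi(l)}\mu_l''(Z_{l-1})+\tfrac12a_l^2W_{\pi(l)}\mu_l'''(Z_{l-1})+O(k^{-3/2}).$$

Sum these increments. The first terms have conditional mean zero and are handled by (A.3), and the second terms form a square sum. Therefore

$$\mathcal N(\Theta_l)\le C\min(1,x+y).\tag{A.4}$$

*Step 4: the remainder.* In the same way,

$$\begin{aligned}\mu_l(Z_l)-\mu_{l-1}(Z_{l-1})={}&\epsilon_la_lX_{\pi(l)}\mu_l'(Z_{l-1})+\tfrac12a_l^2W_{\pi(l)}\mu_l''(Z_{l-1})\\&+\tfrac16\epsilon_la_l^3X_{\pi(l)}^3\mu_l'''(Z_{l-1})+O(k^{-2}).\end{aligned}$$

Since $\mu_l'-\mu_{l-1}'=O(k^{-1})$, summing and subtracting $\tau_\varrho Z$ yields

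$$R=\sum_l\epsilon_lX_{\pi(l)}a_l\Theta_{l-1}+R_2+\sum_l\epsilon_lE_l+O(k^{-1}).$$

Here $R_2$ is a square sum, and $E_l=O(k^{-3/2})$ is determined by $\mathcal F_{l-1}$ and $\pi(l)$. By Azuma's and Minkowski's inequalities, the last two terms have seminorm at most $C\sqrt q/k\le Cy^2$.

Apply (A.3) once more, now with $F_l=a_l\Theta_{l-1}$. By (A.1) and (A.4), the first sum has seminorm at most

$$C\{x+y\min(1,x+y)\}\le C(x+y^2),$$

as one sees by treating $y\le1$ and $y>1$ separately. Step 2, applied to $R_2$, now gives (a) and (b).

*Step 5: the log link.* Replace $e^z$ by $e^z\phi(z/T)$, where $\phi$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. For $T\ge1$ its first four derivatives are at most $Ce^{2T}$. The discarded function and its derivative are bounded by $Ce^z1(|z|>T)$. At each point, $\beta_0+Z$ and $\beta_0+\sigma\sqrt\varrho\,\xi$ are uniformly sub-Gaussian. The resulting change $R_3$ in $R$ thus satisfies $\mathrm E_*R_3^2\le Ce^{-cT^2}$. Take $T=C\sqrt{\log k}$. ∎

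### A.2. Proofs of Theorems 1–3

**Proof of Theorem 1.** Use Lemma 1 with the law of $\mathbf X(t)$, $J=d$, and $\varrho=1$. The coordinates $U_p$ of $\Sigma^{-1}\mathbf X$ have Gram matrix $\Sigma^{-1}$, so they are $M$-Bessel. Moreover $b_p-\tau\beta_p=\langle U_p,R\rangle$.

Take $q=2+\log k$. Then $k^{2/q}\le e^2$. Distinguishing $d\le k^2$ from $d>k^2$ gives $d^{1/q-1/2}\le e^2(d^{-1/2}+k^{-1})$. The right side of (A.2) is therefore at most $C\delta_{k,d}$. For the log link, $R_3$ adds at most $C/k$ to the root mean square error. ∎

**Proof of Theorem 2.** Let $\kappa_k=\mathrm E\{\epsilon_1\epsilon_2\,\mu(\beta_0+k^{-1/2}\sum_l\epsilon_l)\}$. Write the mixed difference in $\epsilon_1,\epsilon_2$ as a double integral of $\mu''$. The central limit theorem and uniform integrability give $k\kappa_k\to\mathrm E\mu''(\beta_0+\xi)\ne0$.

Fix $\pi$. For each value of $\mathbf X$, the variables $\epsilon_lX^{(\pi(l))}$ are independent signs. Hence, for $l<l'$,

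$$\mathrm E_\epsilon\{\epsilon_l\epsilon_{l'}(b_p-\tau\beta_p)\}=\kappa_k\,1\{X^{(\pi(l))}X^{(\pi(l'))}\equiv X^{(p)}\}.$$

Each of the $\binom k2$ products is a covariate. Some $p$ thus corresponds to at least $\max\{1,\binom k2/d\}$ pairs. The products $\epsilon_l\epsilon_{l'}$ are orthonormal, so for this $p$,

$$\mathrm E_\epsilon(b_p-\tau\beta_p)^2\ge\kappa_k^2\max\Big\{1,\binom k2\Big/d\Big\}\ge c\,(k^{-2}+d^{-1}).$$

Bound the left side by the expected maximum over $p$, and average over $\pi$. ∎

**Proof of Theorem 3.** Part 1 follows as in Theorem 1, using Lemma 1(b), since $\mathbf b-\mathbf h-\Gamma\boldsymbol\beta=(\langle U_p,R\rangle)_p$.

For part 2, define $\mathrm{FP}^\circ$ like $\mathrm{FP}$, with $\mathbf b^\circ=\mathbf h+\Gamma\boldsymbol\beta$ in place of $\mathbf b$. By part 1, for each $\nu>0$ only $O_P(L_k^2)=o_P(k)$ coordinates of $\mathbf b-\mathbf b^\circ$ exceed $\nu/\sqrt k$ in absolute value. Also $|\mathbf h|$ and the operator norm of $\Gamma$ are bounded, so $\mathrm{FP}^\circ(\nu)\le Ck/\nu^2$. It thus suffices to show that (2.2) holds for all $\nu$ if and only if $\mathrm E_*\mathrm{FP}^\circ(\nu)=o(k)$ for all $\nu$. We have

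$$\sqrt k\,b^\circ_p=\sqrt k\,h_p+\sum_l\epsilon_l\Gamma_{p\pi(l)}.$$

Given $\pi$, symmetry shows that with probability at least $1/2$ this sum is no smaller in absolute value than its largest term. Further, $P(p\notin S)\ge1/2$, and $P(p\notin S,\,p'\in S)\ge k/(2d)$ for $p\ne p'$. Hence

$$4\,\mathrm E_*\mathrm{FP}^\circ(\nu)\ge\max\Big[\#\{p:\sqrt k|h_p|>\nu\},\ \frac kd\,\#\{p:\max_{p'\ne p}|\Gamma_{pp'}|>\nu\}\Big].$$

Each row of $\Gamma$ has at most $C/\nu^2$ entries exceeding $\nu$ in absolute value, so (2.2) is necessary.

Conversely, assume (2.2) and fix $\theta>0$. The expected number of $p\notin S$ with $\sqrt k|h_p|>\nu/2$ or $\max_l|\Gamma_{p\pi(l)}|>\theta$ is $o(k)$. Let $\tilde\Gamma$ retain the entries of $\Gamma$ of absolute value at most $\theta$. Then

$$\mathrm E_*\Big(\sum_l\epsilon_l\tilde\Gamma_{p\pi(l)}\Big)^4\le3\,\mathrm E_*\Big(\sum_l\tilde\Gamma_{p\pi(l)}^2\Big)^2\le C\Big(\frac{\theta^2k}{d}+\frac{k^2}{d^2}\Big).$$

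Markov's inequality gives $\mathrm E_*\mathrm{FP}^\circ(\nu)\le o(k)+Ck(\theta^2+k/d)/\nu^4$. Since $k/d\to0$ and $\theta$ is arbitrary, (2.2) is sufficient. ∎

### A.3. Proof of Theorem 4

Put $b_0^*=\zeta$ and $b_p^*=\tau\beta_p$. In (2.1) we may replace $\sigma(t)\xi$ by $\sum_la_l(t)\xi_l$, with independent standard normal $\xi_l$. Differentiating under the expectation shows that $b_0^*$ and $\sqrt k\,b_p^*$ have $s$ bounded derivatives.

We use two standard facts on B-splines (de Boor (2001)). First, $\|\sum_r\alpha_{pr}B_r\|_{L_2}$ is comparable to $\|\boldsymbol\alpha_p\|$, and the analogous statement holds on each knot interval. Second, the quasi-interpolant of a function with $s$ bounded derivatives has uniform error $O(m^{-s})$. Its coefficients are locally within $O(m^{-s})$ of a polynomial sequence of degree below $s$, so their differences of order at least $s$ are $O(m^{-s})$. We obtain $\boldsymbol\alpha^*$, supported on $\{0\}\cup S$, with

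$$\sup_t\sum_p\Big\{b_p^*(t)-\sum_r\alpha^*_{pr}B_r(t)\Big\}^2+\frac1m\sum_p|\mathbf D\boldsymbol\alpha_p^*|^2\le Cm^{-2s}.\tag{A.5}$$

For a data vector $y$, define its score $\mathbf g(y)$ by $g_{pr}(y)=m\langle X^{(p)}B_r,y\rangle_n$. Let $G$ be the matrix with entries $m\langle X^{(p)}B_r,X^{(p')}B_{r'}\rangle_n$. The Hessian of $mQ$ is $H=G+(m\lambda/n)I\otimes\mathbf D'\mathbf D$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $2k\le K\le d$, and $Km\ell=o(n)$. Let $A=\{0\}\cup S\cup\mathcal K$. With probability tending to one, $G_{AA}$ has eigenvalues in $[c,C]$, and $Q$ has a unique minimizer $\boldsymbol\alpha^A$ among vectors supported on $A$. Moreover*

$$\max_{0\le p\le d}\Big\{\|\boldsymbol\alpha_p^A-\boldsymbol\alpha_p^*\|+\|m\nabla_pQ(\boldsymbol\alpha^A)\|+\|\mathbf g_p(Y-f_{\boldsymbol\alpha^*})\|\Big\}=O_P(\rho_n(K)).$$

Theorem 4 follows by taking $K=d$ and using (A.5).

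**Proof.** *Step 1: the design.* For each knot interval $I$, put $\langle f,g\rangle_I=m\langle f1_I,g\rangle_n$. Let $\mathcal E$ be the event that $G_{AA}$ has eigenvalues in $[c,C]$ and that, for every $I$, the families $(X^{(p)})_{p\in A}$ and $((X^{(p)})^2-1)_{p\in A}$ are $C$-Bessel for $\langle\cdot,\cdot\rangle_I$. Since $0\in A$, the associated measures then have mass at most $C$.

We use the matrix Chernoff inequality (Tropp (2012)). Consider a sum of independent positive semidefinite matrices of order $P$, each of norm at most $w$, whose mean has eigenvalues in $[c_1,c_2]$. Its largest eigenvalue exceeds $2c_2$ with probability at most $Pe^{-c_2/(3w)}$. Its smallest falls below $c_1/2$ with probability at most $Pe^{-c_1/(8w)}$.

Given $A$, each of our Gram matrices is such a sum over subjects, with $w\le CKm/n$. The means have the required bounds by Assumptions 1.1–1.3 and 2.1. Hence $P(\mathcal E)\to1$.

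Now condition on $(\mathcal X,A)$ in $\mathcal E$. The joint law of $(\pi,\mathcal K)$ is invariant under relabelling of the covariates. The placement is therefore conditionally uniform in $A\setminus\{0\}$, a set of size at least $K$.

*Step 2: localization in time.* With $\mathbf g=-m\nabla Q(\boldsymbol\alpha^*)$, we have

$$(\boldsymbol\alpha^A-\boldsymbol\alpha^*)_A=H_{AA}^{-1}\mathbf g_A,\qquad -m\nabla_pQ(\boldsymbol\alpha^A)=\mathbf g_p-H_{pA}H_{AA}^{-1}\mathbf g_A.$$

The second expression vanishes for $p\in A$. Let $\mathcal L$ be any of the linear maps sending $\mathbf g$ to $\mathbf g_p$, to $(H_{AA}^{-1}\mathbf g_A)_p$ with $p\in A$, or to $H_{pA}H_{AA}^{-1}\mathbf g_A$ with $p\notin A$.

Group coordinates by their spline index. Then $H_{AA}$ is block banded, with bounded bandwidth and eigenvalues in $[c,C]$. Expanding its inverse in powers of $I-H_{AA}/C$ shows that block $(r,r')$ of the inverse has norm at most $Ce^{-c|r-r'|}$. Row $r$ of $H_{pA}$ involves only blocks with $|r-r'|\le C$, and it has bounded norm by the Bessel property. It follows that $\mathcal L$ has bounded operator norm and that

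$$\{\mathcal L\mathbf g(y)\}_r=\sum_I\langle U_{rI},y\rangle_I,\qquad \|U_{rI}\|_I\le Ce^{-c\,\mathrm{dist}(r,I)}.\tag{A.6}$$

Here the distance counts knot intervals, and $U_{rI}$ depends only on $\mathcal L$, $\mathcal X$ and $A$. In particular $\|\mathcal L\mathbf g(y)\|\le C\|y\|_n$.

*Step 3: the error terms.* The penalty contributes $O(m^{-s})$ to $\|\mathcal L\mathbf g\|$, by (A.5) and $\lambda\le n/m$. The rest of $\mathbf g$ is the score of

$$Y-f_{\boldsymbol\alpha^*}=z+R+e.$$

Here $z$ is the spline approximation error and $R=\mu(\eta)-\zeta-\tau\mathbf X'\boldsymbol\beta$. Unconditionally, (A.5) and Assumption 1.2 give $\|z\|_n=O_P(m^{-s})$. For the log link we move $R_3$ from $R$ into $z$, at a cost $O_P(1/k)$.

Take $q=2+\ell$. Apply Lemma 1(a) on each interval $I$, with the single test function $U_{rI}/\|U_{rI}\|_I$. By (A.6), every coordinate of $\mathcal L\mathbf g(R)$ has conditional $L_q$ norm at most $CL_n(\sqrt{\ell/K}+\ell^2/k)$.

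Next condition also on the placement. In the Poisson case we restrict to the event $\max|\eta_{ij}|\le C\sqrt{\log n}$, whose probability tends to one by Hoeffding's inequality for the signs. All $e_{ij}$ then have sub-exponential norm at most $CL_n$. By (A.6), a coordinate of $\mathcal L\mathbf g(e)$ is a sum of independent centered subject terms. Their sub-exponential norms are at most $CL_nw_i$, where

$$\sum_iw_i^2\le\frac mn\sum_I\|U_{rI}\|_I^2\le\frac{Cm}{n}.$$

By Bernstein's inequality, its $L_q$ norm is at most $CL_nq\sqrt{m/n}\le CL_n\sqrt{\ell/K}$.

There are at most $2(d+1)m$ coordinates in all. Taking their maximum multiplies the $L_q$ bounds by at most $\{2(d+1)m\}^{1/q}\le C$. This proves the lemma. ∎

### A.4. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** We verify the Karush–Kuhn–Tucker conditions, as Zhang, Jeng, and Liu (2008) do in the linear model. Write $\rho=\rho_n(d)$, and let $\omega_{pp'}$ be the operator norm of the block $G_{pp'}$. On $\mathcal E$ with $K=d$, we have $\omega_{pp'}\le C$ and $\sum_{p'}\omega_{pp'}^2\le Cm$. These numbers depend only on $\mathcal X$, so the sum of each row over $S$ has conditional mean at most $Ck\sqrt{m/d}=o(1)$.

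Fix $\nu>0$. Chernoff's bound for sampling without replacement shows that, with probability tending to one, for all $p$,

$$\sum_{p'\in S}\omega_{pp'}\le C\ell,\qquad \sum_{p'\in S}\omega_{pp'}1(\omega_{pp'}\le\nu/\ell)\le C\nu+o(1).$$

The expected number of pairs of distinct elements of $S$ with $\omega_{pp'}>\nu/\ell$ is at most $Ck^2m\ell^2/(d\nu^2)\to0$. Consequently

$$\max_{p\in S}\sum_{p'\in S\setminus\{p\}}\omega_{pp'}=o_P(1).\tag{A.7}$$

Let $F_p=X^{(p)}\hat b_p$, $w_p=\|\hat{\boldsymbol\alpha}_p\|$, and $y=Y-\hat b_0-\sum_{p\in S}F_p$. By Lemma 2, $\max_{p\notin S,\,p\ge1}w_p=O_P(\rho)$, and $\min_{p\in S}w_p\ge ca_{\min}$ with probability tending to one. Also, uniformly in $p$,

$$|\langle F_p,y\rangle_n|\le w_p\Big\{\|\mathbf g_p(Y-f_{\boldsymbol\alpha^*})\|+\sum_{p'\in S\cup\{0\}}\omega_{pp'}\|\hat{\boldsymbol\alpha}_{p'}-\boldsymbol\alpha^*_{p'}\|\Big\}=w_pO_P(\ell\rho).$$

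Set $c_p=0$ off $S$, and $c_p=1+u_p/w_p$ on $S$, where

$$\sum_{p'\in S}\frac{\langle F_p,F_{p'}\rangle_n}{w_pw_{p'}}\,u_{p'}=\frac{\langle F_p,y\rangle_n-\gamma}{w_p},\qquad p\in S.$$

These are the stationarity equations of (3.1) on $S$. The matrix has diagonal entries at least $c$, and its absolute off-diagonal row sums are bounded by (A.7). It is therefore invertible, and

$$\max_p|u_p|=O_P(\ell\rho+\gamma/a_{\min})=o_P(a_{\min}).$$

Thus $c_p>0$ on $S$. Uniformly over $p\notin S$, the inner product of $F_p$ with the residual has absolute value at most

$$w_p\Big\{O_P(\ell\rho)+C\ell\max_{p'}|u_{p'}|\Big\}=O_P(\ell^2\rho^2+\gamma\ell\rho/a_{\min})=o_P(\gamma).$$

The optimality conditions hold, strictly off $S$. All minimizers of (3.1) have the same fitted values, so they vanish off $S$. By invertibility they coincide with this one. ∎

**Proof of Theorem 6.** We use the following form of the restricted isometry theorem for bounded vectors (Rudelson and Zhou (2013)). Let $x_1,\ldots,x_n\in\mathbb R^P$ be i.i.d., with entries bounded by $B$ and second moment matrix $\Psi$ having eigenvalues in $[c,C]$. For each $\nu\in(0,1)$ there is $C_\nu$ such that, if $n\ge C_\nu B^2K\log^4(Pn)$, then with probability at least $1-2\exp\{-n/(C_\nu B^2K)\}$ the empirical matrix satisfies

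$$|v'(\hat\Psi-\Psi)v|\le\nu|v|^2\quad\text{for all $2K$-sparse }v.$$

Splitting an arbitrary $v$ into blocks of $K$ entries in decreasing absolute value extends this to the bound $2\nu(|v|^2+|v|_1^2/K)$.

For each knot interval $I$, apply this to the first visits, with $x_i$ having entries $\sqrt m\,1(t_{i1}\in I)X_{i1}^{(p)}B_r(t_{i1})$ for the B-splines that do not vanish on $I$. Sum over $I$, using $N_i\le M$ and $\sum_r(\sum_p|\Delta_{pr}|)^2\le(\sum_p|\boldsymbol\Delta_p|)^2$. For small fixed $\nu$, with probability tending to one, all $\boldsymbol\Delta$ satisfy

$$\|f_{\boldsymbol\Delta}\|_n^2\ge c\|\boldsymbol\Delta\|^2-\frac{C\nu}{K}\Big(\sum_p\|\boldsymbol\Delta_p\|\Big)^2,\qquad \|\boldsymbol\Delta\|^2=\sum_p\|\boldsymbol\Delta_p\|^2.\tag{A.8}$$

By Lemma 2 we may also assume that $\|m\nabla_pQ(\boldsymbol\alpha^A)\|\le\gamma_1/2$ for all $p$, that $\|\boldsymbol\alpha_p^A\|\ge2\gamma_2$ on $S$, and that $\|\boldsymbol\alpha_p^A\|\le\gamma_2/2$ off $S\cup\{0\}$.

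Write $J_i$ for the symmetric difference of $S$ and $T_i$, and suppose that $|J_{i-1}|\le k$. This is true for $i=1$. Put $\boldsymbol\Delta=\boldsymbol\alpha^{(i)}-\boldsymbol\alpha^A$ and compare (3.2) at these two points. The gradient of $Q$ at $\boldsymbol\alpha^A$ vanishes on $A$, so

$$\frac12\|f_{\boldsymbol\Delta}\|_n^2+\frac{\gamma_1}2\sum_{p\notin A\cup T_{i-1}}\|\boldsymbol\Delta_p\|\le\gamma_1\sum_{p\in J_{i-1}}\|\boldsymbol\Delta_p\|.\tag{A.9}$$

Since $|A\cup T_{i-1}|\le3K$, this implies $\sum_p\|\boldsymbol\Delta_p\|\le3\sqrt{3K}\,\|\boldsymbol\Delta\|$. For small $\nu$, (A.8) and (A.9) then give

$$\|\boldsymbol\Delta\|^2\le C\gamma_1^2|J_{i-1}|.$$

Every $p\in J_i$ has $\|\boldsymbol\Delta_p\|\ge\gamma_2/2$. For large $n$, therefore,

$$|J_i|\le C(\gamma_1/\gamma_2)^2|J_{i-1}|\le|J_{i-1}|/2.$$

By induction $|J_i|\le k2^{-i}$, which is less than one for $i\ge\log_2d$. ∎
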